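# Learning Differential Graphs of Time Series Through Unknown Channel Filters: The $\sqrt{p\ln p}$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional independence graph of a $p$-dimensional Gaussian time series does not change when each channel passes through its own invertible filter. The usual differential graph, based on the difference of two inverse power spectral densities, does change: mismatched gains or delays can fill it with false edges. We study recovery of the true differential graph when every channel of the second recording has an unknown filter and both underlying graphs are unknown and dense. Under a denseness condition that holds after an arbitrarily small random perturbation of any well-conditioned spectrum, we determine the sample complexity up to a constant factor. For spectra of smoothness $\beta\ge2$ and edges of strength $\nu$, it is $\nu^{-1-1/(2\beta)}\sqrt{p\ln p}$. This holds for fixed $\nu$ with up to order $\sqrt{p/\ln p}$ affected nodes, and also for polynomially small $\nu$ with fewer affected nodes. A polynomial-time algorithm attains the bound and recovers all $p$ filters, in magnitude and phase, up to a common phase. The lower bound holds even if only one channel is filtered and only one edge changes. Thus unknown filters reduce the effective sample size from $n$ to $n^2/p$, but they can be learned from far fewer samples than there are channels.

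## I. Introduction

Graphical models summarize which components of a multivariate signal interact directly. Let $x(t)\in\mathbb R^p$, $t\in\mathbb Z$, be a zero-mean stationary Gaussian series with covariance function $R_x(\tau)=\mathbb E\{x(t+\tau)x^\top(t)\}$. Its power spectral density (PSD) is $S_x(f)=\sum_\tau R_x(\tau)e^{-\iota2\pi f\tau}$, where $\iota=\sqrt{-1}$. Its conditional independence graph (CIG) joins nodes $i$ and $j$ unless $[S_x^{-1}(f)]_{ij}$ vanishes identically [2].

Often two recordings $x$ and $y$ of a system are available, and the question is which interactions have changed. Tugnait [1] and Hellstern et al. [5] answer it through the support of $S_y^{-1}(f)-S_x^{-1}(f)$. Only the difference has to be sparse, and the two CIGs may be dense. In [1] the required sample size depends on $p$ only logarithmically.

This definition presumes that both recordings were made through identical sensors. Suppose that the system is unchanged, but half of the channels in the second recording are delayed by one sample. The two CIGs are equal, yet every edge between the two halves belongs to the support of $S_y^{-1}-S_x^{-1}$. Such mismatch is common. In functional magnetic resonance imaging, a motivating application of [1], each region is seen through a hemodynamic filter that varies across regions and subjects [8].

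We ask how many samples are needed to separate changes in the system from changes in the sensors. There are $p$ unknown transfer functions, and the only reference for calibrating them is the first recording. When the sample size $n$ is much smaller than $p$, the PSD of that recording cannot be estimated accurately in operator norm.

### A. Related Work

Direct estimators of the difference of two precision matrices were developed in [3], [4]. Their time series counterparts appear in [1], [5], and [6] adds inference for single entries. All of these take the two samples to be on a common scale. Partial correlations are free of scale, but comparing them as in [9] requires each graph to be sparse. The same is true of estimating each inverse PSD separately, for instance by [7].

Gain and phase calibration from covariances is classical in array processing, where a known structure such as a Toeplitz covariance is exploited [10]. The closest problem with an unstructured covariance that we know of is covariance alignment [11]. There, two independent and identically distributed (i.i.d.) Gaussian samples differ by a permutation, and the covariance itself does not change. We know of no earlier sample complexity result for the model considered here.

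We use several existing ideas.

- The semidefinite relaxation of phase synchronization is due to Singer [12], and its analysis by Grothendieck's inequality follows Guédon and Vershynin [13].
- Iterative refinement of an initial phase estimate appears in [14].
- Kong and Valiant [15] show that certain quadratic functionals of dense vectors can be estimated from about $\sqrt p$ samples.
- Our greedy selection is forward regression, used for graphical models in [16].
- Our last step uses approximate inverses in the manner of the debiased lasso [17].

### B. Our Contributions

We give a polynomial-time estimator of the filters and of the inverse PSD difference, with entrywise error bounds that are uniform in frequency (Theorem 1). It recovers the differential graph (Theorem 2). We also prove a lower bound that matches in the dimension, the logarithm and the edge strength (Theorem 3). The results are finite-sample statements about the observed process. They need no irrepresentability condition, no locally constant PSD and no independence of Fourier coefficients.

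Two features of the estimator give the sharp bound. First, we attach to each node a vector of weak correlations that is almost unaffected by any sparse change, including a change at that node. Second, we compare these vectors through products of a finely resolved PSD estimate and a coarsely resolved one. The bias of the coarse estimate cancels.

### C. Notation and Outline

For a matrix $B$, the symbols $\|B\|$, $\|B\|_F$, $\|B\|_1$ and $\|B\|_\infty$ denote the operator norm, the Frobenius norm, the sum of the moduli of the entries and the largest modulus of an entry. For vectors, $\|\cdot\|$ is the Euclidean norm. Superscripts $*$ and $H$ denote conjugation and conjugate transposition, and $\circ$ is the Hadamard product. We write $[p]=\{1,\dots,p\}$, $e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. Sets used as subscripts select coordinates.

Section II states the model, Sec. III the estimator and Sec. IV the theorems. The proofs are in two appendices.

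## II. Differential Graphs With Unknown Filters: System Model

### A. Problem Formulation

Let $o(t)$ be the second series as the sensors of the first recording would have seen it. We observe $y(t)$, whose $i$th component is $o_i(t)$ passed through an unknown filter with transfer function $g_i(f)$. With $G(f)=\operatorname{diag}\{g_1(f),\dots,g_p(f)\}$, we have $S_y=GS_oG^H$, and the target is

$$\Delta(f)=S_o^{-1}(f)-S_x^{-1}(f).\tag{1}$$

A *model* is a triple $(S_x,S_o,G)$. The *strength* of a pair $i\ne j$ is $\sup_f|\Delta_{ij}(f)|$, and the differential edge set $\mathcal E_\Delta$ consists of the pairs of positive strength. For $G=I$ this is the setting of [1]. The data are $x(t)$ and $y(t)$, $t\in[n]$.

Leaving $x$ unfiltered loses no generality, because applying the same invertible channel filters to $x$ and $o$ preserves $\mathcal E_\Delta$. Multiplying $G(f)$ by a scalar of modulus one does not affect the law of the data, so $G$ can be recovered only up to such a factor.

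### B. Model Assumptions

Fix constants $\kappa\ge1$, $\beta\ge2$, $L\ge0$ and $\gamma>0$. The parameters $k\ge1$ and $m_0$ may grow with $p$. We assume the following for every $f$.

**(A1)** The series $x$ and $y$ are independent, zero-mean, stationary and Gaussian. The eigenvalues of $S_x(f)$, $S_y(f)$ and $S_o(f)$ lie in $[1/\kappa,\kappa]$.

**(A2)** $\sum_\tau|\tau|^\beta\|R_a(\tau)\|\le L$ for $a\in\{x,y\}$.

**(A3)** $\Delta(f)$ has at most $k$ nonzero rows.

**(A4)** The first network is dense in the following sense:

- (a) $\sum_l\min\{|[S_x(f)]_{il}|^2,|[S_x(f)]_{jl}|^2\}\ge\gamma^2$ for all $i,j$.
- (b) $\|(S_x(f)w)_{T^c}\|\ge\gamma\|w\|$ whenever $w$ is supported on $T$ and $|T|\le m_0$.

The filters are restricted only through (A1) and (A2). They may include sign reversals and bounded delays, and they need not be causal or minimum-phase. By (A1), $1/\kappa\le|g_i|\le\kappa$. The case $L=0$ is that of i.i.d. data.

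Part (a) of (A4) says that the correlation profiles of any two nodes overlap. Part (b) says that no combination of a few nodes is isolated from the rest. Some condition of this kind is unavoidable. If two linked nodes are independent of all others, then reversing the sign of their link is the same as reversing the polarity of one sensor. The next result shows that (A4) is generic.

**Proposition 1.** Let $S_0(f)$ be a PSD that satisfies (A2) and has eigenvalues in $[2/\kappa,\kappa/2]$. Let $\Gamma$ be real symmetric with independent $\mathcal N(0,1/p)$ entries on and above the diagonal, and fix $0<\sigma\le1/(3\kappa)$. With probability tending to one as $p\to\infty$, uniformly in $S_0$, the PSD $S_x=S_0+\sigma\Gamma$ has eigenvalues in $[1/\kappa,\kappa]$ and satisfies (A2) and (A4). Here $m_0=p/\ln^2p$ and $\gamma=c\sigma$ for an absolute constant $c>0$.

## III. Filter and Graph Estimation

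### A. Fine and Coarse PSD Estimates

For a block of $N$ consecutive samples, stored as $X\in\mathbb R^{p\times N}$, and an integer $K\le N/2$, define

$$\hat S(f)=XQX^\top,\qquad Q_{tt'}=\frac{e^{-\iota2\pi f(t-t')}}{N-|t-t'|}\,\mathbb 1\{|t-t'|<K\}.\tag{2}$$

This is the truncated Fourier series of the unbiased sample covariances. It is Hermitian, and

$$\|Q\|\le4K/N,\qquad\|Q\|_F^2\le4K/N,\qquad\|\mathbb E\hat S(f)-S(f)\|\le LK^{-\beta}.\tag{3}$$

Let $\epsilon$ be the target accuracy, and let $\delta\ge\epsilon$ be a small constant depending only on $\kappa$ and $\gamma$. Set

$$M=\lceil(1+L/\epsilon)^{1/\beta}\rceil,\qquad M_0=\lceil(1+L/\delta)^{1/\beta}\rceil,\qquad m=\lceil k/\epsilon^2\rceil,$$

$$\alpha=\gamma^2/\kappa^2,\qquad\rho=1-\alpha/4,\qquad\bar r=\min\{r\in\mathbb N:\rho^{2r}\le\epsilon\}.$$

A *fine* estimate $\hat S_a$ uses $K=M$. A *coarse* estimate $W_a$ uses $K=M_0$, and we write $\bar W_a=\mathbb EW_a$.

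Each new estimate below is computed from its own block. The blocks in Steps 1, 2 and 4 have length $\lfloor n/16\rfloor$. Those in round $r$ of Step 3 have length $N_r=\lfloor\alpha n\rho^{\bar r-r}/64\rfloor$. Consecutive blocks are separated by $\lfloor n/(4\bar r+8)\rfloor$ unused samples. In each record the blocks occupy at most $3n/8$ samples and the gaps at most $n/2$.

### B. Algorithm

The following steps are run at each point of a uniform frequency grid with $\lceil(1+2\pi L)/\epsilon\rceil$ points, using the same blocks at all points. Any other frequency receives the output of its nearest grid point. If an operation is undefined, the output is arbitrary.

**Step 1 (local inverses).** Compute $\hat S_x$, $\hat S_y$ and $\hat D=\operatorname{diag}\{([\hat S_x]_{ii}/[\hat S_y]_{ii})^{1/2}\}$. For each node $i$, start with $T=\{i\}$. For $a\in\{x,y\}$, let $v_a$ be the vector supported on $T$ that solves $(\hat S_av_a)_T=(e_i)_T$. While $|[\hat S_av_a]_l|>m^{-1/2}$ for some $a$ and some $l\notin T$, add one such $l$ to $T$ and recompute both vectors. Call the results $T_i$, $v_{xi}$ and $v_{yi}$.

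**Step 2 (initial phases).** With new coarse estimates, form $\hat A=(\hat DW_y\hat D)\circ W_x^*$. Let $\hat Z$ maximize $\operatorname{tr}(\hat AZ)$, to within $\delta p$, over

$$\mathcal Z=\{Z\in\mathbb C^{p\times p}:Z\succeq0,\ Z_{ii}=1\text{ for all }i\}.$$

Let $z^{(0)}$ be a column of $\hat Z$ of largest norm.

**Step 3 (phase refinement).** For $r=1,\dots,\bar r$, take new $\hat S_x,\hat S_y,W_x$. With $z=z^{(r-1)}$, set

$$z_i^{(r)}=\operatorname{clip}\Big(z_i+\kappa^{-2}\big\{[\hat D\hat S_y\hat D\operatorname{diag}(z)W_x]_{ii}-z_i[\hat S_xW_x]_{ii}\big\}\Big),\tag{4}$$

where clip is the projection onto the closed unit disc. Finally, put $U=\hat D\operatorname{diag}\{\operatorname{sgn}z_i^{(\bar r)}\}^*$, where $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$.

**Step 4 (filters).** Let $E_i$ be the coordinate projection onto $T_i^c$. With new $\hat S_x,\hat S_y,W_x$, set

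$$\hat g_i=\frac{v_{xi}^HW_xE_i\hat S_xv_{xi}}{v_{xi}^HW_xE_iU\hat S_yv_{yi}},\qquad\hat G=\operatorname{diag}\{\hat g_i\}.\tag{5}$$

**Step 5 (difference).** With the estimates of Step 1, set

$$\hat\Delta_{ij}=\hat g_j\,v_{xi}^H\big(\hat S_x\hat G^H-\hat G^{-1}\hat S_y\big)v_{yj}.\tag{6}$$

The cost per frequency is one semidefinite program and polynomially many matrix operations. Steps 2 and 3 calibrate most channels, but they can fail near the changed edges. Step 4 uses the calibrated majority as a reference for every node.

## IV. Theoretical Analysis

**Theorem 1.** There are constants $C_0$ and $C_1$, depending only on $\kappa,\gamma,\beta,L$, with the following property. Assume (A1)–(A4), and let $0<\epsilon\le1/C_0$, $m_0\ge C_0k/\epsilon^2$ and

$$n\ge C_0\left(\frac{\sqrt{Mp\ln p}}{\epsilon}+\frac{Mk\ln p}{\epsilon^4}\right).\tag{7}$$

Then, with probability at least $1-C_0p^{-1/5}$, for all $f$ simultaneously,

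$$\min_{|\omega|=1}\max_i|\hat g_i(f)-\omega g_i(f)|\le C_1\epsilon,\qquad\|\hat\Delta(f)-\Delta(f)\|_\infty\le C_1\epsilon.\tag{8}$$

For graph recovery, fix $0<\nu\le1$ and write $M_\nu=(1+L/\nu)^{1/\beta}$. Run the algorithm with $\epsilon=\nu/\max\{C_0,3C_1\}$, and set

$$\hat{\mathcal E}_\Delta=\big\{\{i,j\}:i<j,\ \max_f|\hat\Delta_{ij}(f)|>\nu/2\big\}.$$

**Theorem 2.** There is a constant $C_2$, depending only on $\kappa,\gamma,\beta,L$, with the following property. Assume (A1)–(A4), $m_0\ge C_2k/\nu^2$ and

$$n\ge C_2\left(\frac{\sqrt{M_\nu\,p\ln p}}{\nu}+\frac{M_\nu k\ln p}{\nu^4}\right).\tag{9}$$

With probability at least $1-C_0p^{-1/5}$, the set $\hat{\mathcal E}_\Delta$ contains every edge of strength at least $\nu$ and no pair outside $\mathcal E_\Delta$. In particular, recovery is exact if all edges have strength at least $\nu$.

No method can improve the first term of (9), regardless of computational cost.

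**Theorem 3.** There are absolute constants $c,\gamma_0,p_0>0$ with the following property. Let $\kappa\ge8$, $\gamma\le\gamma_0$, $k\ge2$, $m_0\le p/\ln^2p$, $0<\nu\le1/16$ and $p\ge p_0$. Suppose that

$$n\le c\,\frac{\sqrt{M_\nu\,p\ln p}}{\nu}.\tag{10}$$

Then every estimator of $\mathcal E_\Delta$ errs with probability at least $1/2$ on some model satisfying (A1)–(A4). The model can be taken to have one filtered channel and one differential edge, of strength at least $\nu$.

*Remark 1. Sample Complexity.* Take the parameters as in Theorem 3, with $m_0=p/\ln^2p$ and $p$ large. Suppose that

$$k\sqrt{M_\nu}=O\big(\nu^3\sqrt{p/\ln p}\big).\tag{11}$$

Then the condition on $m_0$ in Theorem 2 holds, and the first term of (9) dominates. The minimax sample size for exact recovery is therefore

$$n\asymp\nu^{-1}\sqrt{M_\nu\,p\ln p}.$$

Condition (11) covers fixed $\nu$ with $k=O(\sqrt{p/\ln p})$. It also covers fixed $k$ with $\nu\ge p^{-1/7}$.

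*Remark 2. Convergence Rate.* In the range (11), the smallest recoverable strength has order

$$\Big(\frac{p\ln p}{n^2}\Big)^{\beta/(2\beta+1)}\quad\text{if }L>0,\qquad\qquad\Big(\frac{p\ln p}{n^2}\Big)^{1/2}\quad\text{if }L=0.$$

These are the familiar nonparametric and parametric rates with $n$ replaced by $n^2/p$. If $G$ is known, Steps 1 and 5 suffice, and for fixed $\nu$ they need only $O(k\ln p)$ samples. The term $\sqrt{p\ln p}$ is thus due entirely to the filters.

*Remark 3. Weak Correlations.* In Proposition 1, the correlations that tie the channels together may be as small as $p^{-1/2}$. At the threshold, the sampling error of each is about $p^{-1/4}$, up to logarithms. All $p$ filters are recovered although each such correlation lies far below its own noise level.

## V. Conclusion

For generic dense Gaussian networks, a sparse differential graph can be learned through unknown channel filters from order $\sqrt{p\ln p}$ samples, and no smaller order suffices. The dependence on the edge strength is also sharp in the range (11).

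Several questions remain. We do not claim that the second term of (9) is optimal. Assumption (A4) is sufficient, but we have not characterized all networks that can be calibrated. The tuning uses the constants in (A1)–(A4), and we have neither optimized the numerical constants nor tested the method on data.

## Appendix A: Technical Lemmas and Proofs of Theorems 1 and 2

In this appendix, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $\gamma$. For vectors, $O(\cdot)$ refers to the Euclidean norm. Constants $C'$ may also depend on $\beta$, $L$ and $\delta$. We first choose $\delta$ small and then $C_0$ large.

Assumption (A4b) forces $m_0<p$. Hence $m\le p$, $k\le\epsilon^2p$ and $\bar r\le C\ln p$, and the grid has at most $C'\sqrt p$ points.

We use three standard facts.

**(F1)** *Hanson–Wright inequality* [18, Theorem 6.2.1]. If $\zeta\sim\mathcal N(0,\Sigma)$ and $B$ is real, then with probability at least $1-2e^{-u}$,

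$$|\zeta^\top B\zeta-\mathbb E\zeta^\top B\zeta|\le C\|\Sigma\|\big(\|B\|_F\sqrt u+\|B\|u\big).$$

**(F2)** *Grothendieck's inequality* [18, Theorem 3.5.1]. For real $B$ and unit vectors $a_i,b_j$ in a real Hilbert space,

$$\Big|\sum_{i,j}B_{ij}\langle a_i,b_j\rangle\Big|\le2\max_{u,v\in\{\pm1\}^p}|u^\top Bv|.$$

Splitting into real and imaginary parts gives $|\operatorname{tr}(BZ)|\le8\max_{u,v}|u^\top Bv|$ for complex $B$ and $Z\in\mathcal Z$.

**(F3)** If $\Sigma_0,\Sigma_1\succeq bI$ with $b>0$, then

$$\mathrm{KL}\big(\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_0)\big)\le\|\Sigma_1-\Sigma_0\|_F^2/(2b^2).$$

Indeed, the divergences in the two directions add up to $\frac12\operatorname{tr}\{(\Sigma_1-\Sigma_0)\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}\}$.

**Lemma 1.** The joint law of the blocks is within total variation distance $C'p^{-1/5}$ of the product of their marginal laws.

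*Proof.* For one record, let $\Sigma_1$ be the covariance of the retained samples and $\Sigma_0$ its block-diagonal part. Both dominate $I/\kappa$. The gaps have length $b\ge cn/\ln p$, so (A2) gives

$$\|\Sigma_1-\Sigma_0\|_F^2\le np\sum_{|\tau|>b}\|R_a(\tau)\|^2\le npL^2b^{-4}\le\frac{C'p\ln^4p}{n^3}.$$

Now use $n\ge\sqrt p$, (F3) and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The two records are independent. ∎

From here on we treat the blocks as independent.

**Lemma 2.** Consider estimates from independent blocks of length $N\ge2M\ln p$. Each of the following holds with probability at least $1-C'p^{-4}$.

(a) If $\hat S$ is fine, $q\ge1$ and $N\ge Mq\ln p$, then

$$\max_{|T|\le q}\|(\hat S-\mathbb E\hat S)_{TT}\|\le C'\sqrt{Mq\ln p/N}.$$

(b) If $W$ is coarse, $\hat S$ is fine, and $u,v,B$ are fixed with norms at most one, then

$$\big|u^HWB\hat Sv-u^H\bar WB(\mathbb E\hat S)v\big|\le C'\left(\sqrt{\frac{M\ln p}{N}}+\frac{\sqrt{Mp\ln p}}{N}\right).$$

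(c) If $N\ge\sqrt p$ and $D$ is fixed, real and diagonal with $\|D\|\le1$, then

$$\sup_{Z\in\mathcal Z}\Big|\operatorname{tr}\big\{[(DW_yD)\circ W_x^*-(D\bar W_yD)\circ\bar W_x^*]Z\big\}\Big|\le C'p\left(\frac1{\sqrt N}+\frac{\sqrt p}{N}\right).$$

*Proof.* The covariance of $\operatorname{vec}(X)$ has norm at most $\kappa$. The quantity $\operatorname{tr}(HXQX^\top)$ is a quadratic form in $\operatorname{vec}(X)$ with matrix $Q^\top\otimes H$. By (3) and (F1), for fixed complex $H$, with probability at least $1-4e^{-\ell}$,

$$|\operatorname{tr}\{H(\hat S-\mathbb E\hat S)\}|\le C\left(\|H\|_F\sqrt{K\ell/N}+\|H\|K\ell/N\right).\tag{12}$$

For (a), take $H=ww^H$, where $w$ ranges over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $q$. There are at most $(Cp)^q$ such points, so $\ell=Cq\ln p$ suffices.

Gaussian tails and the same net argument give $\|X\|\le C(\sqrt p+\sqrt N)$ and $\|X^\top u\|\le C\sqrt N$ with the required probability. For a coarse estimate, $\|Q\|\le C'/N$ and the rank is at most $\min\{p,N\}$. Therefore

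$$\|Wu\|\le C'\Big(1+\sqrt{\tfrac pN}\Big),\qquad\|W\|\le C'\Big(1+\tfrac pN\Big),\qquad\|W\|_F\le C'\sqrt p\Big(1+\sqrt{\tfrac pN}\Big).\tag{13}$$

For (b), write the difference as

$$u^HWB(\hat S-\mathbb E\hat S)v+u^H(W-\bar W)B(\mathbb E\hat S)v.$$

Apply (12) with $\ell=4\ln p$ to each term, conditioning on $W$ in the first. The matrices $H$ have rank one, with norms at most $\|Wu\|$ and $C'$, respectively. Now use (13).

For (c), by (F2) it suffices to consider sign vectors $u,v$. We have

$$u^\top[(DW_yD)\circ W_x^*]v=\operatorname{tr}\{\operatorname{diag}(u)DW_yD\operatorname{diag}(v)W_x\}.$$

Replace $W_x$ by its mean, conditionally on $W_y$, and then replace $W_y$ by its mean. By (12) with $\ell=2p$ and (13), each replacement costs at most

$$C'p\big(N^{-1/2}+\sqrt p/N+N^{-1}+p/N^2\big).$$

The first two terms dominate because $N\ge\sqrt p$. A union bound over the $4^p$ pairs $(u,v)$ completes the proof. ∎

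Put $\epsilon_r=\epsilon\rho^{r-\bar r}$. The definition of $\bar r$ gives $\rho^{\bar r-1}>\sqrt\epsilon$, so

$$\sum_{r=1}^{\bar r}\epsilon_r\le C\sqrt\epsilon,\qquad N_r\ge cn\rho^{\bar r-r}\ge cn\sqrt\epsilon.\tag{14}$$

By Lemma 2, (7) and (14), the following hold at all grid points with probability at least $1-C'/p$.

- **(E1)** In Step 1, $\|(\hat S_a-\mathbb E\hat S_a)_{TT}\|\le\epsilon$ whenever $|T|\le18\kappa^2m$.
- **(E2)** With $\bar A=(\hat D\bar W_y\hat D)\circ\bar W_x^*$, we have $|\operatorname{tr}\{(\hat A-\bar A)Z\}|\le\delta p$ for all $Z\in\mathcal Z$.
- **(E3)** Replacing the new PSD estimates by their means changes each of the two matrix entries in (4) by at most $\epsilon_r$. It changes the numerator and the denominator of (5) by at most $\epsilon$.

For (E2) and (E3), we condition on the blocks of earlier steps and rounds. This fixes $\hat D$, $U$, $\operatorname{diag}(z)$ and $v_{ai}$. Their norms are bounded by $C$ on (E1), as the next proof shows. The union bound involves at most $C'p^{3/2}\ln p$ events.

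The rest of the argument is deterministic. Fix any $f$, drop it from the notation, and use the estimates at its nearest grid point. By (A2), the PSDs of $x$ and $y$ are $2\pi L$-Lipschitz. Together with (3), this gives

$$\|\mathbb E\hat S_a-S_a\|\le2\epsilon,\qquad\|\bar W_a-S_a\|\le2\delta.\tag{15}$$

Let $\mathcal A$ be the set of nonzero rows of $\Delta$. Since $\Delta$ is Hermitian, it is supported on $\mathcal A\times\mathcal A$.

**Lemma 3.** For every $i$, we have $|T_i|\le9\kappa^2m$ and $1/(2\kappa)\le\|v_{ai}\|\le2\kappa$. There are vectors $\xi_{ai}$ vanishing on $T_i$ such that

$$S_av_{ai}=e_i+\xi_{ai}+O(\epsilon),\qquad\|\xi_{ai}\|_\infty\le2/\sqrt m,\qquad\|\xi_{ai}\|\le C,\tag{16}$$

$$g_iG^{-1}\xi_{yi}=\xi_{xi}+O(\epsilon),\qquad\|\xi_{xi}\|\ge\gamma/(4\kappa).\tag{17}$$

*Proof.* By (E1) and (15), principal submatrices of $\hat S_a$ of order at most $18\kappa^2m$ are within $3\epsilon$ of those of $S_a$. Their eigenvalues therefore lie in $[1/(2\kappa),2\kappa]$. In particular, $\|\hat D\|=\|U\|\le2\kappa$.

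By block inversion, adding $l$ to $T$ increases $[((\hat S_a)_{TT})^{-1}]_{ii}$ by $|[\hat S_av_a]_l|^2$ divided by a Schur complement in $(0,2\kappa]$. The sum of these two diagonal entries, over $a\in\{x,y\}$, is at most $4\kappa$. Each addition increases it by more than $1/(2\kappa m)$. Hence there are fewer than $8\kappa^2m$ additions, which proves the first two claims.

At termination, $\hat S_av_{ai}-e_i$ vanishes on $T_i$ and has entries of modulus at most $m^{-1/2}$. Consider $(S_a-\hat S_a)v_{ai}$. Its restriction to $T_i$ together with its $m$ largest other entries has norm at most $6\kappa\epsilon$. Each remaining entry is therefore at most $6\kappa\epsilon/\sqrt m\le1/\sqrt m$ in modulus. This gives (16).

Now put $d=g_iG^{-1}S_yv_{yi}-S_xv_{xi}$. By (16),

$$d=g_iG^{-1}\xi_{yi}-\xi_{xi}+O(\epsilon),\qquad\|d_{T_i\cup\mathcal A}\|\le C\sqrt{k/m}+C\epsilon\le C\epsilon.$$

Since $G^{-1}S_y=S_oG^H$ and $S_x^{-1}S_o=I-\Delta S_o$, we have

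$$S_x^{-1}d=g_i(I-\Delta S_o)G^Hv_{yi}-v_{xi}.$$

This vector is supported on $T_i\cup\mathcal A$. Consequently,

$$\kappa^{-1}\|d\|^2\le d^HS_x^{-1}d\le\kappa\|d\|\,\|d_{T_i\cup\mathcal A}\|,$$

so $\|d\|\le C\epsilon$. Finally, $|T_i|\le m_0$, and (A4b) gives $\|\xi_{xi}\|\ge\gamma/(2\kappa)-C\epsilon\ge\gamma/(4\kappa)$. ∎

Note that Lemma 3 does not require $T_i$ to contain $\mathcal A$.

Write $S=S_x$, and define

$$\Phi=\operatorname{diag}\{g_i/|g_i|\},\qquad D=\operatorname{diag}\{([S_x]_{ii}/[S_y]_{ii})^{1/2}\},\qquad\Pi=\mathbf 1\mathbf 1^\top/p.$$

Define the matrix $P$ by

$$(P\chi)_i=\chi_i+\kappa^{-2}\sum_j|S_{ij}|^2(\chi_j-\chi_i).$$

With $\operatorname{diam}\chi=\max_{i,j}|\chi_i-\chi_j|$, and infima taken over all decompositions $\chi=\chi'+\chi''$, set

$$\|\chi\|_{(m)}=\inf\Big\{\|\chi'\|_\infty+\frac{\|\chi''\|}{\sqrt m}\Big\},\qquad\operatorname{osc}\chi=\inf\Big\{\operatorname{diam}\chi'+\frac{\|\chi''\|}{\sqrt m}\Big\}.$$

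The first is a norm that is monotone in the moduli of the entries, and the second is a seminorm. The definitions and $m\le p$ give

$$\min_{b\in\mathbb C}\|\chi-b\mathbf 1\|_{(m)}\le\operatorname{osc}\chi\le2\|\chi\|_{(m)},\qquad|\mathbf 1^\top\chi|/p\le\|\chi\|_{(m)}.\tag{18}$$

**Lemma 4.**

(a) We have $\|\hat D-D\|\le C\epsilon$ and $\|D|G|-I\|_F\le C\sqrt k$, where $|G|=\operatorname{diag}\{|g_i|\}$. Moreover, $DS_yD=\Phi(S+F)\Phi^H$ with $\|F\|_F\le C\sqrt k$.

(b) $P$ is symmetric and stochastic, $I-P\succeq\alpha(I-\Pi)$, and $\operatorname{osc}(P\chi)\le(1-\alpha)\operatorname{osc}\chi$.

*Proof.* (a) The first bound follows from (E1) and (15). The matrix $S-S_o=S\Delta S_o$ has rank at most $k$, so $\|S-S_o\|_F\le\kappa\sqrt k$. The diagonal entries of $D|G|$ are $(S_{ii}/[S_o]_{ii})^{1/2}$, which gives the second bound. The third follows from $F=D|G|S_o|G|D-S$.

(b) Since $\sum_j|S_{ij}|^2\le\kappa^2$, we have $P_{ij}\ge\kappa^{-2}|S_{ij}|^2$ for all $i,j$, including $i=j$. The rows sum to one. By (A4a), any two rows share mass at least $\alpha$. Cancelling the shared mass gives Dobrushin's bound $\operatorname{diam}(P\chi)\le(1-\alpha)\operatorname{diam}\chi$.

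Applying this bound to eigenvectors orthogonal to $\mathbf 1$ yields $\|P-\Pi\|\le1-\alpha$, and hence $I-P\succeq\alpha(I-\Pi)$. In a decomposition $\chi=\chi'+\chi''$, moving the mean of $\chi''$ into $\chi'$ does not increase the cost defining osc. After this move, $P$ contracts both terms by the factor $1-\alpha$. ∎

Let $\chi^{(r)}=\Phi^Hz^{(r)}$. All its entries lie in the unit disc.

**Lemma 5.** $|\mathbf 1^\top\chi^{(0)}|/p\ge1/2$.

*Proof.* Let $A=\Phi(S\circ S^*)\Phi^H$. Use $\|B\circ B'\|_1\le\|B\|_F\|B'\|_F$, together with (15) and Lemma 4(a), to obtain

$$\|\bar A-A\|_1\le C(\delta\sqrt p+\sqrt k)\sqrt p\le C\delta p.$$

By (E2), it follows that $|\operatorname{tr}\{(\hat A-A)Z\}|\le C\delta p$ on $\mathcal Z$.

Compare $\hat Z$ with the feasible point $\Phi\mathbf 1\mathbf 1^\top\Phi^H$, and set $Y=\Phi^H\hat Z\Phi$. We get

$$\kappa^2\operatorname{tr}\{(I-P)Y\}=\sum_{i,j}|S_{ij}|^2(1-Y_{ji})\le C\delta p.$$

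For small $\delta$, Lemma 4(b) gives $\operatorname{tr}\{(I-\Pi)Y\}\le p/4$. Thus $\|Y\|_F\ge\operatorname{tr}(\Pi Y)\ge3p/4$, and the selected column satisfies $\|Ye_j\|^2\ge9p/16$. On the other hand,

$$\|(I-\Pi)Ye_j\|^2\le\|(I-\Pi)Y^{1/2}\|_F^2\,Y_{jj}\le p/4.$$

Hence $\|\Pi Ye_j\|^2\ge5p/16>p/4$. The vector $\chi^{(0)}$ equals $Ye_j$ times a scalar of modulus one. ∎

**Lemma 6.** There is a scalar $\omega$ with $|\omega|=1$ such that $UG=\omega^*I+\operatorname{diag}(\theta)$ and $\|\theta\|_{(m)}\le C\epsilon$.

*Proof.* Write $\chi=\chi^{(r-1)}$, and multiply the argument of clip in (4) by $\Phi_{ii}^*$. By (E3), (15) and Lemma 4(a), the result is

$$(P\chi)_i+\kappa^{-2}\sum_jS_{ij}[\bar W_x-S]_{ji}(\chi_j-\chi_i)+\kappa^{-2}\sum_jF_{ij}\chi_j[\bar W_x]_{ji}+O(\epsilon_r),\tag{19}$$

uniformly in $i$.

By Cauchy–Schwarz, the matrix with entries $S_{ij}[\bar W_x-S]_{ji}$ has absolute row and column sums at most $2\kappa\delta$. The second term of (19) is therefore a linear map of $\chi$ with norm at most $C\delta$ on both $\ell_\infty$ and $\ell_2$. This map annihilates constants. By (18), the second term has $(m)$-norm at most $C\delta\operatorname{osc}\chi$.

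The third term has Euclidean norm at most $C\|F\|_F\le C\sqrt k$. Its $(m)$-norm is thus at most $C\epsilon$.

Clipping commutes with rotations, is 1-Lipschitz, and fixes $(P\chi)_i$. Writing $d_r=\operatorname{osc}\chi^{(r)}$, we conclude that

$$\chi^{(r)}=P\chi^{(r-1)}+\eta^{(r)},\qquad\|\eta^{(r)}\|_{(m)}\le C\delta d_{r-1}+C\epsilon_r.\tag{20}$$

For small $\delta$, Lemma 4(b) and (18) give

$$d_r\le(1-\alpha/2)d_{r-1}+C\epsilon_r\le\rho^2d_{r-1}+C\epsilon_r.$$

Since $d_0\le2$ and $\rho^{2(r-j)}\epsilon_j=\rho^{r-j}\epsilon_r$, it follows that $d_r\le2\rho^{2r}+C\epsilon_r$. In particular, $d_{\bar r}\le C\epsilon$ and $\sum_rd_r\le C$.

The matrix $P$ preserves means. By (14), (18) and (20), the mean of $\chi^{(r)}$ moves by at most $C\delta+C\sqrt\epsilon\le1/4$ in total. By Lemma 5 and (18), there is then a scalar $b$ with

$$|b|\ge1/5,\qquad\|\chi^{(\bar r)}-b\mathbf 1\|_{(m)}\le C\epsilon.$$

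Put $\omega=b/|b|$ and $u_i=\Phi_{ii}^*\operatorname{sgn}z_i^{(\bar r)}$. Then $|u_i-\omega|\le2|\chi_i^{(\bar r)}-b|/|b|$, and $U_{ii}g_i=\hat D_{ii}|g_i|u_i^*$. By Lemma 4(a), the vector with entries $\hat D_{ii}|g_i|-1$ has $(m)$-norm at most $C\epsilon$. The claim follows from monotonicity of the norm. ∎

**Proof of Theorem 1.** Fix $i$. For any decomposition $\theta=\theta'+\theta''$,

$$\|\theta\circ\xi_{xi}\|\le\|\theta'\|_\infty\|\xi_{xi}\|+\|\theta''\|\,\|\xi_{xi}\|_\infty.$$

So (16) and Lemma 6 give $\|\theta\circ\xi_{xi}\|\le C\epsilon$. Combining this with (17),

$$U\xi_{yi}=(UG)\,G^{-1}\xi_{yi}=(\omega^*/g_i)\,\xi_{xi}+O(\epsilon).$$

Let $h=E_i\bar W_xv_{xi}$. By (15) and (16), $h=\xi_{xi}+O(\delta)$. For small $\delta$, (17) therefore gives $|h^H\xi_{xi}|\ge c$.

By (E3), (15) and (16), the numerator of (5) is $h^H\xi_{xi}+O(\epsilon)$, and the denominator is $(\omega^*/g_i)\,h^H\xi_{xi}+O(\epsilon)$. The common factor, which carries the coarse bias, cancels. Thus

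$$\hat g_i=\omega g_i+O(\epsilon),$$

which is the first bound in (8).

Expression (6) is unchanged when $\hat G$ is replaced by $\omega^*\hat G$. It involves only the principal submatrices of $\hat S_x$ and $\hat S_y$ indexed by $T_i\cup T_j$. Hence (E1) and (15) give

$$\hat\Delta_{ij}=g_j\,v_{xi}^H(S_xG^H-G^{-1}S_y)v_{yj}+O(\epsilon).$$

By (1), $S_xG^H-G^{-1}S_y=(S_x-S_o)G^H=S_x\Delta G^{-1}S_y$. Therefore

$$\hat\Delta_{ij}=(S_xv_{xi})^H\,\Delta\,(g_jG^{-1}S_yv_{yj})+O(\epsilon).$$

By (16) and $k/m\le\epsilon^2$, the two vectors in parentheses, restricted to $\mathcal A$, equal $(e_i)_{\mathcal A}$ and $(e_j)_{\mathcal A}$ up to $O(\epsilon)$. Since $\Delta$ is supported on $\mathcal A\times\mathcal A$ and $\|\Delta\|\le\kappa$, we obtain $\hat\Delta_{ij}=\Delta_{ij}+O(\epsilon)$.

The same events (E1)–(E3) serve for every $f$. Adding the error from Lemma 1 to their failure probability completes the proof. ∎

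**Proof of Theorem 2.** For the chosen $\epsilon$, $M$ is at most a constant multiple of $M_\nu$. For large $C_2$, the hypotheses of Theorem 1 therefore hold. They give $\sup_f\|\hat\Delta(f)-\Delta(f)\|_\infty\le\nu/3$. A pair outside $\mathcal E_\Delta$ then has estimated strength at most $\nu/3$. An edge of strength at least $\nu$ has estimated strength at least $2\nu/3$. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 3

Call a Hermitian matrix $S$ *$b$-spread* if $\|(Sw)_J\|\ge b\|w\|$ whenever

$$w\text{ is supported on }T,\qquad|T|\le p/\ln^2p,\qquad J\subseteq T^c,\qquad|J|\ge p/8.$$

For large $p$, a $b$-spread matrix satisfies (A4) with $\gamma=b/2$ and $m_0=p/\ln^2p$. Part (b) is immediate. For part (a), taking $w=e_i$ shows that fewer than $p/8$ off-diagonal entries of column $i$ have squared modulus below $b^2/p$. Any two columns therefore share at least $3p/4-2\ge p/4$ positions at which both squared moduli are at least $b^2/p$.

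**Lemma 7.** There is an absolute constant $c_0>0$ with the following property. Fix $\sigma\in(0,1]$. Let $S_0(f)$ be Hermitian and $2\pi L$-Lipschitz, with norm at most $\kappa$, and let $\Gamma$ be as in Proposition 1. With probability tending to one, uniformly in $S_0$, we have $\|\Gamma\|\le3$ and $S_0(f)+\sigma\Gamma$ is $c_0\sigma$-spread for every $f$.

*Proof.* The bound on $\|\Gamma\|$ is the standard one for Gaussian Wigner matrices, whose norm converges to $2$ in probability.

Fix $f$, $T$, $J$ and a unit vector $w$ supported on $T$. One of $\operatorname{Re}w$ and $\operatorname{Im}w$ has squared norm at least $1/2$. Since $J\cap T=\emptyset$, the corresponding part of $(\Gamma w)_J$ has i.i.d. centered Gaussian entries of variance at least $1/(2p)$. Shifting a centered ball cannot increase its Gaussian measure. Also, $\Pr\{\chi_N^2\le uN\}\le(eu)^{N/2}$ for a chi-square variable with $N$ degrees of freedom. For $b=2^{-24}/7$, it follows that

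$$\Pr\big\{\|((S_0(f)+\sigma\Gamma)w)_J\|\le\sigma b\big\}\le(16eb^2)^{|J|/2}\le(7b)^{p/8}=2^{-3p}.$$

There are at most $2^p$ sets $J$. The number of choices of $T$, of $w$ in a $1/p$-net, and of $f$ in a grid of spacing $1/p$ is $e^{O(p/\ln p)}\le2^p$ for large $p$. A union bound leaves failure probability at most $2^{-p}$. Passing to all $w$ and $f$ changes the norm by $O((\kappa+L)/p)$. So $c_0=b/2$ works. ∎

**Proof of Proposition 1.** Adding $\sigma\Gamma$ changes only the lag-zero covariance, so (A2) is preserved. When $\|\Gamma\|\le3$, the eigenvalues move by at most $1/\kappa$. Lemma 7 gives (A4). ∎

**Proof of Theorem 3.** All constants in this proof are absolute.

*Construction.* Let $N=\lfloor\sqrt p\rfloor$, $\mathcal I=[2N]$, $\mathcal B=[p]\setminus\mathcal I$ and $\sigma=1/20$. Let $\Theta$ be block diagonal with $N$ blocks equal to

$$\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.$$

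Draw $\Gamma$ as in Proposition 1. Put $\Sigma=I+\sigma\Gamma_{\mathcal{BB}}$ if $\|\Gamma_{\mathcal{BB}}\|\le3$, and $\Sigma=I$ otherwise. With a constant $C_3$ fixed below, define

$$K=1+\Big\lfloor\Big(\frac{L}{C_3\nu}\Big)^{1/\beta}\Big\rfloor,\qquad h(f)=1+\frac{4\nu}{K}\sum_{\tau=0}^{K-1}e^{-\iota2\pi f\tau}.$$

Then $K\ge M_\nu/(1+C_3)$ and $3/4\le|h|\le5/4$. For $j\in[N]$, let $H_j$ be the diagonal filter on $\mathcal I$ that applies $h$ to channel $2j$ and leaves the others unchanged. Let $H_0$ be the identity.

Given $\Gamma$, take $x_{\mathcal I}(t),y_{\mathcal I}(t)\sim\mathcal N(0,\Theta^{-1})$ and $\zeta_x(t),\zeta_y(t)\sim\mathcal N(0,\Sigma)$, independent of each other and over time. Under hypothesis $j$, set

$$x_{\mathcal B}=\sigma\Gamma_{\mathcal{BI}}\Theta x_{\mathcal I}+\zeta_x,\qquad o_{\mathcal I}=H_jy_{\mathcal I},\qquad y_{\mathcal B}=o_{\mathcal B}=\sigma\Gamma_{\mathcal{BI}}\Theta o_{\mathcal I}+\zeta_y.\tag{21}$$

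For $j\ge1$, the only nontrivial channel filter is $g_{2j}=1/h$.

*Verification of the assumptions.* With

$$\Lambda=\begin{bmatrix}I&0\\\sigma\Gamma_{\mathcal{BI}}\Theta&I\end{bmatrix},$$

we have

$$S_x=\Lambda\operatorname{diag}(\Theta^{-1},\Sigma)\Lambda^\top,\qquad S_o=\Lambda\operatorname{diag}(H_j\Theta^{-1}H_j^H,\Sigma)\Lambda^\top.$$

Hence $\Delta=\operatorname{diag}(H_j^{-H}\Theta H_j^{-1}-\Theta,\,0)$. It has two nonzero rows, and its only edge is $\{2j-1,2j\}$. At $f=0$, that entry has modulus $2\nu/(1+4\nu)\ge\nu$.

Similarly, $S_y=\Lambda_j\operatorname{diag}(\Theta^{-1},\Sigma)\Lambda_j^H$, where $\Lambda_j$ is $\Lambda$ with its lower-left block multiplied on the right by $H_j$. Suppose that $\|\Gamma\|\le3$. Then $\Lambda$, $\Lambda_j$ and their inverses have norm at most $1.3$. The three block-diagonal factors have eigenvalues in $[3/8,25/8]$. So (A1) holds with $\kappa=8$.

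The series $x$ is white. The PSD of $y$ is a combination of $1$, $h$, $h^*$ and $|h|^2$ with bounded constant matrix coefficients. Therefore

$$\sum_\tau|\tau|^\beta\|R_y(\tau)\|\le C_3\nu(K-1)^\beta\le L,$$

where the first inequality fixes $C_3$. This is (A2).

For (A4), let $S_0=\operatorname{diag}(\Theta^{-1},I)$. When $\|\Gamma\|\le3$,

$$S_x-S_0-\sigma\Gamma=\operatorname{diag}\big(-\sigma\Gamma_{\mathcal{II}},\ \sigma^2\Gamma_{\mathcal{BI}}\Theta\Gamma_{\mathcal{IB}}\big).$$

For a fixed real unit vector $w$, the variable $w^\top\Gamma w$ is Gaussian with variance at most $2/p$. By a net argument, with probability tending to one, all principal submatrices of $\Gamma$ of order at most $2N+p/\ln^2p$ have norm $O(1/\sqrt{\ln p})$. The displayed matrix then maps every $(p/\ln^2p)$-sparse unit vector to a vector of norm $o(1)$, uniformly.

By Lemma 7, $S_x$ is therefore $(c_0\sigma/2)$-spread with probability tending to one. Take $\gamma_0=c_0\sigma/4$. For $p\ge p_0$, with probability at least $3/4$ over $\Gamma$, all $N$ models satisfy (A1)–(A4).

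*Information bound.* Give the estimator $\Gamma_{\mathcal{BB}}$ and the values $x_{\mathcal I}(t),y_{\mathcal I}(t)$ for $-K<t\le n$, in addition to the data. These variables have the same law under all hypotheses, and they are independent of $\Gamma_{\mathcal{BI}}$. Let $\mathbb P_j$ be the law of the enlarged observation under hypothesis $j$, with $\Gamma$ random.

Let $V_j\in\mathbb R^{2n\times2N}$ have rows $(\Theta x_{\mathcal I}(t))^\top$ and $(\Theta o_{\mathcal I}(t))^\top$, $t\in[n]$. It is a function of the variables just listed. Conditionally on them, (21) shows that the data on $\mathcal B$ are centered Gaussian with covariance

$$\frac{\sigma^2}{p}\,V_jV_j^\top\otimes I_{|\mathcal B|}+I_{2n}\otimes\Sigma\ \succeq\ \tfrac12I.$$

By (F3) and the chain rule,

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac Cp\,\mathbb E\|V_jV_j^\top-V_0V_0^\top\|_F^2.$$

Only columns $2j-1$ and $2j$ of $V_j$ differ from those of $V_0$. Call the two-column submatrices $B_j$ and $B_0$. Then

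$$\|V_jV_j^\top-V_0V_0^\top\|_F\le\|B_j-B_0\|_F\big(\|B_j\|_F+\|B_0\|_F\big).$$

Since $y_{\mathcal I}$ is white,

$$\mathbb E\|B_j-B_0\|_F^2\le Cn\nu^2/K,\qquad\mathbb E\|B_j\|_F^2+\mathbb E\|B_0\|_F^2\le Cn.$$

A centered Gaussian vector $\zeta$ satisfies $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$. By Cauchy–Schwarz and (10),

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac{Cn^2\nu^2}{pK}\le Cc^2\ln p.\tag{22}$$

*Conclusion.* Let $j$ be uniform on $[N]$. By Fano's inequality [19], any guess of $j$ is correct with probability at most

$$\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\ln2}{\ln N}.$$

By (22), this is at most $1/4$ for small $c$ and large $p_0$. The $N$ edge sets are distinct. An estimator that was correct with probability greater than $1/2$ on every admissible model of this construction would thus identify $j$ with probability at least $3/8$. This contradiction proves the theorem. ∎
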